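# A SHORT PROOF OF NECESSARY OPTIMALITY CONDITIONS FOR LIPSCHITZ CONVEX-VALUED MULTIOBJECTIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gadhi's multiplier rule for weak Pareto minimal points is deduced from one inequality for Euclidean projections and Lebourg's mean value theorem, without a variational principle. As in the original result, the objective is locally Lipschitz, has convex values in a finite-dimensional space and has Dien's Cl-property, and the dual ball of the decision space is weak-star sequentially compact.

**2020 Mathematics Subject Classification:** Primary 90C29; Secondary 49J52, 90C46.

**Key words and phrases:** Set-valued optimization, weak Pareto minimal point, support function, metric projection, multiplier rule.

## 1. INTRODUCTION

Optimality conditions for set-valued problems can be expressed through normal cones to graphs, as in Zheng and Ng [20]. When the values are convex, they can also be expressed through support functions, as in Dien [6, 7] and Thibault [19]. The second form involves only subgradients of real-valued functions of the decision variable.

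This note treats conditions of the second form for the problem

$$(P):\quad \min F(x)\quad\text{subject to}\quad G(x)\cap(-Z^+)\neq\emptyset .$$

Here $X$ is a Banach space with $w^*$-sequentially compact dual ball. The spaces $Y$ and $Z$ are finite-dimensional and are ordered by closed convex cones $Y^+$ and $Z^+$, with $\operatorname{Int}Y^+\ne\emptyset$. The mappings $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ are locally Lipschitz, with nonempty closed convex values and the Cl-property recalled below.

The main theorem of Gadhi [9, Theorem 1] is the multiplier rule for the unconstrained problem. Its proof there, the only one known to us, scalarizes by the oriented distance function [1, 15] and applies Ekeland's principle [8] on $X\times Y$. It then uses Clarke's sum and maximum rules [3] and Dien's estimate [6] for the subdifferential of $(x,y)\mapsto d(y,F(x))$, and excludes several degenerate cases.

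Our proof uses none of these results. We take a point just below the optimal value and choose $x$ to almost minimize its distance to $F(x)+Y^+$, plus a small penalty. The multiplier is a limit of the unit normals at the nearest points, so it cannot vanish. A single inequality, (6) below, gives both the approximate stationarity of the support function and the stability of the normal under a small step in $x$. The length of that step is fixed in advance, which is why no minimum has to be attained.

Several of the ideas are borrowed. Perturbing the optimal value comes from Clarke [2], and the use of distance and support functions together comes from Dien [6]. Evaluating at the maximizer of the perturbed problem is Danskin's device [5]. The stability of projections under changes of the set is classical [4, 18], and steps of prescribed length underlie Goldstein's approximate stationarity [10] (see also [12]). Closest in spirit are the elementary penalty proofs of McShane [17] and of Haeser and Santos [13, 14], which concern smooth single-valued data on a finite-dimensional $X$. Our contribution is to combine these ideas so that (6) replaces both Ekeland's principle and Dien's estimate.

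Section 2 fixes the notation and proves the projection inequality. Section 3 proves Gadhi's theorem and then adapts the argument to $(P)$. Section 4 recovers the Fritz John conditions of Lipschitz programming.

## 2. PRELIMINARIES

Throughout, $X$ is a Banach space whose dual unit ball $\mathbb B_{X^*}$ is $w^*$-sequentially compact, and $Y,Z$ are finite-dimensional. We give $Y$, $Z$ and $Y\times Z$ Euclidean norms and identify them with their duals; this changes only Lipschitz constants. The cones $Y^+$ and $Z^+$ are closed and convex, and $\operatorname{Int}Y^+\neq\emptyset$. The negative polar of a cone $K$ is $K^\circ=\{p:\langle p,k\rangle\le0\text{ for all }k\in K\}$.

A pair $(\bar x,\bar y)$, with $\bar x$ feasible and $\bar y\in F(\bar x)$, is a *weak local Pareto minimal point* if

$$(F(x)-\bar y)\cap(-\operatorname{Int}Y^+)=\emptyset\quad\text{for all feasible }x\text{ near }\bar x .$$

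For a nonempty set $A$, put $\sigma_A(p)=\sup_{y\in A}\langle p,y\rangle$. The support function of a mapping $F$ with nonempty values is $C_F(p,x)=\sigma_{F(x)}(p)$. We call $F$ *locally Lipschitz at* $\bar x$ if there are $\alpha\geq0$ and an open ball $U$ centered at $\bar x$ such that $F(x)\subset F(u)+\alpha\|x-u\|\mathbb B_Y$ for all $x,u\in U$. In that case

$$C_F(p,x)\le C_F(p,u)+\alpha\|p\|\,\|x-u\|\qquad(x,u\in U).\tag{1}$$

Thus, if $C_F(p,\cdot)$ is finite at one point of $U$, it is finite and $\alpha\|p\|$-Lipschitz on $U$. The set of such $p$ is denoted by $Y_F^*$.

For a real function $f$ that is Lipschitz near $x$, Clarke's derivative and subdifferential are

$$f^\circ(x;v)=\limsup_{u\to x,\ t\searrow0}\frac{f(u+tv)-f(u)}t,$$

$$\partial f(x)=\{x^*\in X^*:\langle x^*,v\rangle\le f^\circ(x;v)\ \text{ for all }v\in \mathbb B_X\}.$$

The set $\partial f(x)$ is convex and $w^*$-compact, and it is bounded in norm by any Lipschitz constant of $f$ near $x$. Beyond these definitions, the proof of Theorem 1 takes only the mean value theorem from nonsmooth analysis.

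**Proposition 2.1** (Lebourg [16]; [3, Theorem 2.3.7]). *If a real function $f$ is Lipschitz on an open set containing the segment $[u,x]$, then $f(x)-f(u)=\langle x^*,x-u\rangle$ for some $w\in[u,x]$ and $x^*\in\partial f(w)$.*

Let $A$ be a nonempty convex subset of a Euclidean space, and let $a$ be a point at distance $d(a,A)>0$ from it. If $\pi$ is the point of $\operatorname{cl}A$ nearest to $a$, we write $\nu(a,A)$ for the unit vector $(a-\pi)/d(a,A)$.

**Proposition 2.2.** *Let $A$ and $B$ be nonempty convex subsets of a Euclidean space, both at positive distance from $a$. Put $p=\nu(a,A)$ and $q=\nu(a,B)$. Then*

$$\sigma_A(p)=\langle p,a\rangle-d(a,A),\tag{2}$$

$$\sigma_A(q)-\sigma_B(q)\ \ge\ d(a,B)-d(a,A)+\tfrac12\,d(a,A)\,\|q-p\|^2.\tag{3}$$

*Proof.* Write $d=d(a,A)$. The nearest point $\pi=a-dp\in\operatorname{cl}A$ satisfies $\langle p,y-\pi\rangle\le0$ for all $y\in A$. Hence $\sigma_A(p)=\langle p,\pi\rangle$, which is (2). Since $p$ and $q$ are unit vectors,

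$$\sigma_A(q)\ge\langle q,\pi\rangle=\langle q,a\rangle-d+\tfrac12d\,\|q-p\|^2 .$$

Subtracting (2), written for $B$ and $q$, gives (3). □

Finally we recall Dien's hypothesis [6, 7], which is a standing assumption in [9]. A mapping $F$ that is locally Lipschitz at $\bar x$ has the *Cl-property at* $\bar x$ if

$$x_n\to\bar x,\qquad y_n^*\to y^*\ \text{in }Y_F^*,\qquad x_n^*\in\partial C_F(y_n^*,\cdot)(x_n),\qquad x_n^*\xrightarrow{w^*}x^*$$

together imply $x^*\in\partial C_F(y^*,\cdot)(\bar x)$.

**Example 2.1.** Let $F(x)=\{f(x)\}$, where $f$ is $\alpha$-Lipschitz near $\bar x$. For sequences as above, $v\in\mathbb B_X$ and large $n$,

$$\langle x_n^*,v\rangle\le\langle y^*,f\rangle^\circ(x_n;v)+\alpha\|y_n^*-y^*\|.$$

Clarke's derivative is upper semicontinuous [3, Proposition 2.1.1], so $F$ has the Cl-property at $\bar x$.

## 3. OPTIMALITY CONDITIONS

We begin with the problem

$$(P_1):\quad\min F(x)\quad\text{subject to}\quad x\in X .$$

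**Theorem 1** (Gadhi [9, Theorem 1]). *Let $F$ have nonempty convex values, be locally Lipschitz at $\bar x$ and have the Cl-property at $\bar x$. If $(\bar x,\bar y)$ is a weak local Pareto minimal point of $(P_1)$, then some $y^*\in(Y^+)^\circ$ with $\|y^*\|=1$ satisfies*

$$0\in\partial C_F(y^*,\cdot)(\bar x),\qquad C_F(y^*,\bar x)=\langle y^*,\bar y\rangle .$$

*Proof.* Translate so that $\bar x=0$ and $\bar y=0$. Let $U$ be an open ball centered at $0$ on which $F$ is $\alpha$-Lipschitz and $F(x)$ misses $-\operatorname{Int}Y^+$. For $x\in U$, the convex set $A(x)=F(x)+Y^+$ also misses $-\operatorname{Int}Y^+$. Fix $e$ with $e+\mathbb B_Y\subset-\operatorname{Int}Y^+$, and put

$$a_n=n^{-2}e,\qquad d_n(x)=d(a_n,A(x)).$$

Since $a_n+n^{-2}\mathbb B_Y\subset-\operatorname{Int}Y^+$ and $0\in A(0)$,

$$d_n\ge n^{-2}\ \text{ on }U,\qquad d_n(0)\le n^{-2}\|e\|.\tag{4}$$

Note that $\sigma_{A(x)}$ equals $C_F(\cdot,x)$ on $(Y^+)^\circ$ and $+\infty$ elsewhere. By (2), every normal $\nu(a_n,A(x))$ with $x\in U$ therefore lies in $(Y^+)^\circ\cap Y_F^*$.

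• *The multiplier.* By the definition of an infimum, there is $x_n\in U$ with

$$d_n(x_n)+\frac{\|x_n\|}n\ \le\ d_n(x)+\frac{\|x\|}n+\frac1{n^4}\qquad\text{for all }x\in U.\tag{5}$$

Taking $x=0$ gives $\|x_n\|\le n^{-1}\|e\|+n^{-3}\to0$. Let $p_n=\nu(a_n,A(x_n))$, and restrict $n$ to an infinite set along which $p_n$ converges to a unit vector $y^*\in(Y^+)^\circ$. For $y\in F(0)$, (1) and (2) give

$$\langle p_n,y\rangle\le C_F(p_n,x_n)+\alpha\|x_n\|\le\|a_n\|+\alpha\|x_n\|\to0 .$$

So $\langle y^*,y\rangle\le0$ on $F(0)$. As $0\in F(0)$, we obtain $C_F(y^*,0)=0$. In particular $y^*\in Y_F^*$.

• *Stationarity.* Fix $v\in\mathbb B_X$. For large $n$ the point $u_n=x_n-n^{-3}v$ lies in $U$, and (5) gives $d_n(u_n)-d_n(x_n)\ge-2n^{-4}$. Let $q_n=\nu(a_n,A(u_n))$. Proposition 2.1 provides $w_n\in[u_n,x_n]$ and $x_n^*\in\partial C_F(q_n,\cdot)(w_n)$ such that

$$\langle x_n^*,v\rangle=n^3\big[C_F(q_n,x_n)-C_F(q_n,u_n)\big]\ \ge\ \frac n2\,\|q_n-p_n\|^2-\frac2n .\tag{6}$$

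The inequality is (3) for the sets $A(x_n)$ and $A(u_n)$, combined with (4).

Since $\|x_n^*\|\le\alpha$, (6) forces $q_n-p_n\to0$, so $q_n\to y^*$. A subsequence of $(x_n^*)$ has a $w^*$-limit $x^*$, and (6) also gives $\langle x^*,v\rangle\ge0$. As $w_n\to0$, the Cl-property yields $x^*\in\partial C_F(y^*,\cdot)(0)$. Hence

$$C_F(y^*,\cdot)^\circ(0;v)\ge\langle x^*,v\rangle\ge0 .$$

The vector $y^*$ was chosen before $v$, so this holds for every $v\in\mathbb B_X$. By definition, $0\in\partial C_F(y^*,\cdot)(0)$. □

*Remark 3.1.* Every hypothesis used above is assumed in [9], either in the theorem or in Section 2 of that paper. Three further assumptions made there were not needed: closedness of the values of $F$, closedness of $Y_F^*$ and pointedness of $Y^+$.

We turn to $(P)$. The next result contains [9, Corollary 1], where $z^*\in(Y^+)^\circ$ should read $z^*\in(Z^+)^\circ$. Since $Z^+$ may have empty interior, the lower bound in (4) is no longer available. We therefore make the step proportional to the distance and find $x_n$ by an iteration of Lyusternik–Graves type [11].

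**Theorem 2.** *Let $F$ and $G$ have nonempty closed convex values, be locally Lipschitz at $\bar x$ and have the Cl-property at $\bar x$. Let $(\bar x,\bar y)$ be a weak local Pareto minimal point of $(P)$, and let $\bar z\in G(\bar x)\cap(-Z^+)$. Then some nonzero $(y^*,z^*)\in(Y^+)^\circ\times(Z^+)^\circ$ satisfies*

$$0\in\partial C_F(y^*,\cdot)(\bar x)+\partial C_G(z^*,\cdot)(\bar x),$$

$$C_F(y^*,\bar x)=\langle y^*,\bar y\rangle,\qquad C_G(z^*,\bar x)=\langle z^*,\bar z\rangle=0 .$$

*Proof.* Assume again that $\bar x=0$ and $\bar y=0$. Let $U$ be an open ball centered at $0$ on which minimality holds and both mappings are $\alpha$-Lipschitz. Fix $e\in-\operatorname{Int}Y^+$ and put

$$D=(Y^+\times Z^+)\cap(1+\|\bar z\|)\mathbb B_{Y\times Z},\qquad A(x)=\big(F(x)\times G(x)\big)+D,$$

$$a_n=(n^{-2}e,0),\qquad d_n(x)=d(a_n,A(x)).$$

The mapping $A$ is $2\alpha$-Lipschitz on $U$. Its values are convex, and they are closed because $D$ is compact. If $a_n\in A(x)$, then $x$ is feasible and $F(x)$ meets $-\operatorname{Int}Y^+$, which is impossible for $x\in U$. So $d_n$ is positive and continuous on $U$. Also $0=(0,\bar z)+(0,-\bar z)\in A(0)$, so $d_n(0)\le n^{-2}\|e\|$.

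• *The points $x_n$.* Take $n$ so large that the closed ball $n^{-1}\|e\|\mathbb B_X$ lies in $U$. Starting at $0$, move from the current point $x$ to a point $u$ with

$$\|u-x\|\le d_n(x)/n,\qquad d_n(u)<(1-n^{-2})\,d_n(x),$$

as long as one exists. The quantity $\|x\|+nd_n(x)$ is initially at most $\|e\|/n$, and no move increases it. Hence all points within $d_n(x)/n$ of a visited point $x$ lie in that closed ball.

Infinitely many moves would have summable lengths and would converge to a zero of $d_n$ in $U$. So the process stops at some $x_n$ with $\|x_n\|\le\|e\|/n$. With $t_n=d_n(x_n)/n$, we have $t_n>0$, $t_n\to0$ and

$$d_n(x_n-t_nv)-d_n(x_n)\ge-t_n/n\qquad\text{for all }v\in\mathbb B_X.\tag{7}$$

• *The multipliers.* Restrict $n$ so that $p_n=\nu(a_n,A(x_n))$ converges to a unit vector $(y^*,z^*)$. By (1) and (2), $\sigma_{A(0)}(p_n)\le\|a_n\|+2\alpha\|x_n\|\to0$. Thus the functional $(y^*,z^*)$ is nonpositive on $A(0)$.

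The set $A(0)$ contains $F(0)\times\{0\}$ and $\{0\}\times G(0)$. It also contains every $(k,l)\in Y^+\times Z^+$ of norm at most $1$, since $(k,l)=(0,\bar z)+(k,l-\bar z)$. Therefore $(y^*,z^*)\in(Y^+)^\circ\times(Z^+)^\circ$, $C_F(y^*,0)=0$ and $0\le\langle z^*,\bar z\rangle\le C_G(z^*,0)\le0$.

• *Stationarity.* Fix $v\in\mathbb B_X$. Put $u_n=x_n-t_nv$ and $q_n=(y_n^*,z_n^*)=\nu(a_n,A(u_n))$. For $x\in U$,

$$\sigma_{A(x)}(q_n)=C_F(y_n^*,x)+C_G(z_n^*,x)+\sigma_D(q_n),$$

and all terms are finite by (1) and (2). Apply Proposition 2.1 on $[u_n,x_n]$ to $C_F(y_n^*,\cdot)$ and to $C_G(z_n^*,\cdot)$. By (3) and (7), the resulting subgradients $\xi_n^*,\eta_n^*\in\alpha\mathbb B_{X^*}$ satisfy

$$\langle\xi_n^*+\eta_n^*,v\rangle=\frac{\sigma_{A(x_n)}(q_n)-\sigma_{A(u_n)}(q_n)}{t_n}\ \ge\ \frac n2\|q_n-p_n\|^2-\frac1n .$$

As before, $q_n\to(y^*,z^*)$. Passing to $w^*$-convergent subsequences and using both Cl-properties, we find

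$$x^*\in S:=\partial C_F(y^*,\cdot)(0)+\partial C_G(z^*,\cdot)(0)\quad\text{with}\quad\langle x^*,v\rangle\ge0 .$$

The set $S$ is convex and $w^*$-compact. If $0\notin S$, the separation theorem would give $v\in\mathbb B_X$ with $\langle x^*,v\rangle<0$ for all $x^*\in S$. Hence $0\in S$. □

The following example shows that the Cl-property cannot be omitted from Theorem 1.

**Example 3.1.** Let $X=\mathbb R$, $Y=\mathbb R^2$ and $Y^+=\{y:y_2\ge|y_1|\}$. Let $F(x)$ be the segment joining $(-1,x)$ to $(1,|x|)$, so that $F$ is $1$-Lipschitz. The points of $F(x)$ are $(s,x)$ if $x\ge0$ and $(s,s|x|)$ if $x\le0$, where $|s|\le1$. For $|x|\le1$ none of them lies in $-\operatorname{Int}Y^+$, so $(\bar x,\bar y)=(0,0)$ is a weak local Pareto minimal point.

For $y^*\in(Y^+)^\circ\setminus\{0\}$, the equality $C_F(y^*,0)=0$ forces $y^*=(0,-\lambda)$ with $\lambda>0$. But then $C_F(y^*,x)=-\lambda x$, whose subdifferential does not contain $0$.

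## 4. APPLICATION

Let $f$, $g_i$ and $h_j$ be real functions on $X$ that are Lipschitz near $\bar x$, and consider

$$(P^*):\quad\min f(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (1\le i\le m),\qquad h_j(x)=0\ \ (1\le j\le k).$$

Under our standing assumption on $X$, Theorem 2 gives Clarke's multiplier rule [2] in the form stated in [9, Theorem 2].

**Theorem 3.** *If $\bar x$ is a local solution of $(P^*)$, there are $\lambda_0,\dots,\lambda_m\ge0$ and $\mu_1,\dots,\mu_k\in\mathbb R$, not all zero, such that $\lambda_ig_i(\bar x)=0$ for $1\le i\le m$ and*

$$0\in\lambda_0\partial f(\bar x)+\sum_{i=1}^m\lambda_i\partial g_i(\bar x)+\sum_{j=1}^k\mu_j\partial h_j(\bar x).$$

*Proof.* Take $F(x)=\{f(x)\}$, $G(x)=\{(g(x),h(x))\}$, $Y^+=\mathbb R_+$ and $Z^+=\mathbb R_+^m\times\{0\}$. By Example 2.1, Theorem 2 applies. Write its multipliers as $y^*=-\lambda_0$ and $z^*=-(\lambda_1,\dots,\lambda_m,\mu_1,\dots,\mu_k)$, so that all $\lambda_i\ge0$.

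The equality $\langle z^*,\bar z\rangle=0$ reads $\sum_{i=1}^m\lambda_ig_i(\bar x)=0$. Each term is nonpositive, so each vanishes. The inclusion follows from that of Theorem 2 by the rules $\partial(s\varphi)=s\,\partial\varphi$ for $s\in\mathbb R$ and $\partial(\varphi+\psi)\subset\partial\varphi+\partial\psi$, valid for locally Lipschitz functions [3, Propositions 2.3.1 and 2.3.3]. □
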